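# The Price of Markov Chain Sampling in Thompson Sampling for Parameterized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the posterior has no closed form, Thompson sampling is usually run by advancing one Markov chain a few steps before each decision. We determine what this costs in Markov Decision Processes (MDPs) with log-linear transitions and a Gaussian prior, where every posterior is strongly log-concave. In every such model that requires exploration, Langevin sampling with $t^\gamma$ steps per decision, $0\le\gamma\le1$, has regret exponent exactly $1-\gamma$ in the worst case over fixed instances. Thus a bounded number of steps gives almost linear expected regret along a sequence of horizons, and logarithmic regret needs essentially quadratic total work. Random-walk Metropolis with polylogarithmically many steps also has regret exponent one. Both lower bounds hold for Bayesian regret under the correct prior. In contrast, one preconditioned Langevin step per decision gives polylogarithmic expected regret at every parameter.

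## 1 Introduction

In a parameterized MDP, a few unknown numbers govern many transitions, so experience in one part of the system carries over to others. Thompson sampling uses this structure automatically: it draws a parameter from the posterior and acts as though the draw were correct. Gopalan and Mannor (2015) analyzed a version, TSMDP, that draws at each return to a reference state. They proved a high-probability logarithmic regret bound without requiring a conjugate prior.

Without conjugacy, exact draws are rarely available, and Gopalan and Mannor point to Markov chain samplers as a substitute. The natural implementation keeps one chain running and advances it briefly before each decision. One observation barely changes the posterior, so it seems that a few steps should let the chain keep up.

Consider, however, two actions with one unknown parameter each. If the learner has used the first action $t$ times, the posterior has width $t^{-1/2}$ in the first coordinate. An isotropic sampler must therefore take steps of that length. Exploration requires a move of order one in the second coordinate, which takes at least about $t$ such steps. The longer the learner exploits, the more slowly it reconsiders.

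### 1.1 Contributions

We turn this observation into an exact trade-off between regret and computation.

- With Langevin sampling, regret $T^\alpha$ at all fixed instances costs $T^{2-\alpha}$ sampler steps, up to subpolynomial factors (Theorem 1). The lower bound holds in every log-linear model that requires exploration, however the steps are allocated among decisions.
- The failure does not come from discretization bias. It also occurs for random-walk Metropolis, which leaves each posterior exactly invariant (Theorem 2).
- One suitably preconditioned step per decision gives polylogarithmic expected regret (Theorem 3).

The chain is out of equilibrium, and its state determines the data that change its target. We therefore analyze the chain and the data jointly, along sample paths.

## 2 Preliminaries

Let $\mathcal Z$ be the finite set of state-action pairs. Playing $z\in\mathcal Z$ produces an outcome $y$ in a finite set, and $(z,y)$ determines the reward and the next state. Outcomes have the law
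$$p_\theta(y\mid z)\propto q(y\mid z)\,e^{\phi(z,y)\cdot\theta},\qquad \theta\in\mathbb R^d,$$
with known $q>0$ and known features $|\phi|\le1$. The prior is $\pi=\mathcal N(0,I)$. This class includes tabular MDPs in logit coordinates, queues with logistic rates, and logistic bandits.

For a stationary policy $c$, let $\mu_c(\theta)$ be its average reward and $\mathcal Z_c$ the set of pairs it can reach from the start state $s_0$. Policies with the same $\mathcal Z_c$ are identified.

Let $P_z$ be the orthogonal projection onto the span of the differences $\phi(z,y)-\phi(z,y')$. For $F\subseteq\mathcal Z$, put $W_F=\bigcap_{z\in F}\ker P_z$. These are the parameter directions that the pairs in $F$ cannot detect.

After $t$ transitions, let $N_z$ be the number of plays of $z$, and write the posterior density as proportional to $e^{-U}$. Then
$$I\preceq\nabla^2U\preceq V:=I+\sum_zN_zP_z\preceq(1+t)I .$$

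**Algorithm 1 (TSMDP with a persistent chain).** Draw $\theta\sim\pi$. In each epoch:

1. Advance $\theta$ by one or more sampler steps for the current $U$.
2. Play an optimal policy for $\theta$ until the state returns to $s_0$.
3. Update $U$ with the observed outcomes.

An epoch starting after $t$ transitions belongs to *block* $j$ if $2^j\le t+1<2^{j+1}$. We consider three samplers, where $\xi$ is a fresh standard Gaussian vector at each step.

- **Langevin.** Set $\theta\leftarrow\theta-h\nabla U(\theta)+\sqrt{2h}\,\xi$, with $h=\eta2^{-j}$ and $0<\eta\le1/8$.
- **Metropolis.** Propose $\theta'=\theta+\sqrt h\,\xi$, with $h=\eta2^{-j}$ and $\eta>0$. Accept with probability $\min\{1,e^{U(\theta)-U(\theta')}\}$.
- **Preconditioned Langevin.** Set $\theta\leftarrow\theta-hV^{-1}\nabla U(\theta)+\sqrt{2h}\,V^{-1/2}\xi$, with $h=(j+2)^{-K}$. Then project, in the norm $|v|_V=\sqrt{v^\top Vv}$, onto the Euclidean ball of radius $(j+2)^2$.

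The scaling $h\asymp1/t$ in the first two samplers is the standard one for a target whose largest curvature is of order $t$.

If $C_t$ is the policy in force at time $t$, the expected pseudo-regret and its exponent are
$$R_T(\theta)=\mathbb E_\theta\sum_{t<T}\Big(\max_c\mu_c(\theta)-\mu_{C_t}(\theta)\Big),\qquad e(\theta)=\limsup_{T\to\infty}\frac{\log(1+R_T(\theta))}{\log T}.$$
The Bayesian exponent $e_\pi$ is defined in the same way from $\int R_T\,d\pi$.

## 3 Assumptions Required for the Main Results

**Assumption 1 (Recurrence).** Under every stationary policy, $s_0$ is reachable from every state.

This property does not depend on $\theta$. It gives epoch lengths exponential tails, and it covers ergodic and episodic problems.

**Assumption 2 (Exploration is required).** There are a parameter $\theta^\circ$ with a unique optimal policy $c$, and a vector $w^\circ\in W_{\mathcal Z_c}$, such that $c$ is not optimal for $\theta^\circ+w^\circ$.

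In the terminology of Gopalan and Mannor, $\theta^\circ+w^\circ$ has zero marginal KL divergence from $\theta^\circ$ under $c$, but lies in another decision region. Only the lower bounds use this assumption.

## 4 Main Results

**Theorem 1 (Regret and work for Langevin sampling).** Let Assumption 1 hold, and use the Langevin sampler.

**(a)** Let Assumption 2 hold and let $\gamma\in[0,1]$. Suppose block $j$ uses at most $2^{(1+\gamma+o(1))j}$ steps, allocated among epochs in any adaptive way. Then, for every $\varepsilon>0$,
$$e(\theta)\ge1-\gamma-\varepsilon$$
on a set of positive Lebesgue measure. Moreover, $e_\pi\ge1-\gamma$.

**(b)** Suppose each epoch of block $j$ uses $m_j$ steps, where $1\le m_j\le4^j$. For every $\theta$ there is a constant $C$ such that, for all $T\ge3$,
$$R_T(\theta)\le C(\log T)^C\max_{2^j\le T}\big(1+2^j/m_j\big).$$

In particular, under both assumptions, $m_j=2^{(\gamma+o(1))j}$ gives
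$$\sup_\theta e(\theta)=1-\gamma .$$

**Theorem 2 (Metropolis sampling).** Let Assumptions 1 and 2 hold. Use the Metropolis sampler with at most $2^j(j+2)^{K}$ steps in block $j$, for any fixed $K$. Then $e(\theta)=1$ on a set of positive measure, and $e_\pi=1$.

**Theorem 3 (One preconditioned step suffices).** Let Assumption 1 hold. Use one preconditioned Langevin step per epoch, with $K\ge20^{d+3}$. For every $\theta$ there is a constant $C$ such that $R_T(\theta)\le C(\log T)^C$ for all $T\ge3$.

**Discussion.** By Theorem 1, regret $\sqrt T$ costs $T^{3/2}$ gradient evaluations, and polylogarithmic regret costs $T^2$, up to subpolynomial factors. Theorem 3 achieves polylogarithmic regret with at most $T$.

The lower bounds hold along a sequence of horizons. They come from events of probability about $T^{-\gamma}$ on which a wrong policy is used most of the time. The powers of $\log T$ in the upper bounds are very large and have not been optimized.

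### 4.1 Application: Two States or Two Arms

Take the two-state, two-action MDP of Gopalan and Mannor, with its four transition probabilities written as logits. A policy observes only two coordinates. Changing the other two can make it suboptimal, so Assumption 2 holds. The same is true of a two-armed Bernoulli bandit. Even in these models, any bounded number of Langevin or Metropolis steps per epoch gives Bayesian regret exponent one.

## 5 Sketch of Proof and Techniques

Call the sum of the step sizes $h$ over a run of steps its *clock*. A budget of $T^{1+\gamma}$ steps provides clock $T^\gamma$. In that time, a Langevin chain crosses energy barriers of height at most about $\gamma\log T$ in the slowly learned directions.

The chain therefore starts a new burst of exploration only when some competing parameter has log-likelihood deficit at most about $\gamma\log T$. Under that competing parameter, the same history has relative likelihood at least $T^{-\gamma}$ and carries linear regret. This gives $T^{1-\gamma}$. We avoid analyzing the bursts themselves by looking only at the first exploration after a visit to low energy.

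For the upper bounds, we separate heavily observed directions from lightly observed ones. The chain stays close to the truth in the former. In the latter, it can be coupled to a stationary diffusion, which reaches the truth after polylogarithmic expected clock. A unit of clock costs about $T/m_j$ epochs without preconditioning, and polylogarithmically many with it.

## 6 Related Work

Gopalan, Mannor and Mansour (2014) and Gopalan and Mannor (2015) bound the regret of exact posterior sampling in coupled models. The role of parameters that an optimal policy cannot distinguish goes back to Lai and Robbins (1985) and Agrawal, Teneketzis and Anantharam (1989). We use their change-of-measure argument.

The closest positive result is that of Mazumdar et al. (2020), who obtain logarithmic regret with a bounded number of Langevin steps per round. Their arms have separate parameters and separate step sizes, which amounts to preconditioning. Theorem 3 treats shared parameters and MDPs.

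With shared parameters, Xu et al. (2022) and Ishfaq et al. (2024) obtain square-root regret using an inflated temperature and a number of steps proportional to a condition number. Karbasi et al. (2023) study Langevin posterior sampling with few policy switches. These works give sufficient budgets. To our knowledge, no matching necessary budget was known.

Phan, Abbasi-Yadkori and Domke (2019) construct posterior approximations with small divergence and linear regret. Our lower bounds concern standard samplers, in every log-linear model that requires exploration. Russo et al. (2018) observed ill-conditioning in experiments and recommended preconditioning, so the remedy is not ours.

Our barrier estimate follows ideas from simulated annealing (Hajek, 1988). The coupling is of the kind used by Durmus and Moulines (2019). Bounding the expected reciprocal of a sampling probability is a device of Agrawal and Goyal (2012).

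## 7 Conclusion and Future Work

A correct prior, a log-concave posterior and a warm start do not make a few sampler steps sufficient for Thompson sampling. For Langevin sampling, we have found the exact exchange rate between work and regret, and shown that preconditioning removes the obstruction.

We have not treated Gibbs sampling, Metropolis with polynomial budgets, temperatures that grow with time, or models that are not log-linear. It also remains open whether one step per epoch can give $O(\log T)$ regret in this class.

## Appendix A: Common Estimates

Fix the true parameter $\theta^\star$ and write $\delta=\theta-\theta^\star$. In block $j$, put
$$T=2^j,\qquad L=\log T,\qquad \ell=\log j .$$
Asymptotic statements refer to $j\to\infty$. Positive constants $C$ and $\kappa$ may change from line to line and may depend on the model, the sampler and $\theta^\star$.

Let $\Pi_F$ be the orthogonal projection onto $W_F$, and let $Q_F=I-\Pi_F$. Put $\omega(u)=\min(u,u^2)$ and $\mathcal E(\theta)=U(\theta)-\min U$.

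### A.1 Expressing the posterior

Generate the outcomes of each pair in advance, as independent IID sequences. Let $D_z(\theta^\star\|\theta)$ be the KL divergence between the outcome laws at $z$. The log-likelihood ratio of $\theta^\star$ to $\theta$ contributed by $z$ is
$$G_z(\theta)=N_zD_z(\theta^\star\|\theta)+b_z\cdot\delta,\qquad b_z=\sum_{i\le N_z}\big(\mathbb E\phi(z,Y)-\phi(z,Y_i)\big).$$
Up to an additive constant, $U=|\theta|^2/2+\sum_zG_z$. Each $G_z$ is convex, depends only on $P_z\delta$, vanishes at $\theta^\star$, and satisfies $|\nabla G_z|\le2N_z$.

Call the data *$\Lambda$-typical*, for $\Lambda\ge1$, if $|b_z|^2\le N_z\Lambda$ for all $z$. By Hoeffding's inequality, they are $CL$-typical throughout block $j$, except with probability $T^{-2}$. By the law of the iterated logarithm, they are almost surely $C\ell$-typical in all large blocks.

Local strong convexity on the range of $P_z$, together with convexity, gives $D_z\ge\kappa\,\omega(|P_z\delta|)$. Also $G_z\ge-CN_z$, because likelihoods are at most one. Hence, for typical data,
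$$G_z\ge-C\Lambda,\qquad\text{and}\qquad G_z\ge\kappa N_z\omega(|P_z\delta|)-C\Lambda\ \text{ if }N_z\ge C\Lambda. \tag{1}$$
It follows that
$$\mathcal E(\theta^\star)\le C\Lambda,\qquad \mathcal E(\theta)\ge\frac{|\delta|^2}{4}+\kappa\sum_{z:N_z\ge C\Lambda}N_z\omega(|P_z\delta|)-C\Lambda. \tag{2}$$

We will use the following separation of scales. Given $n_0>1$, put $n_{i+1}=n_i^{20}$. The subspaces $W_{\{z:N_z>n_i\}}$, for $0\le i\le d+1$, are nested, so two consecutive ones coincide. Taking the first such $i$, we obtain $n=n_i$ and $F=\{z:N_z>n\}$ with
$$W_F=W_{\{z:N_z>n^{20}\}}. \tag{3}$$

### A.2 A drift inequality

**Lemma 1.** Let $X_i\ge0$ be adapted, let $a>0$, and let $\sigma$ be a stopping time. Suppose that for $i<\sigma$,
$$X_{i+1}\le|Y_i+\sqrt{2h_i}\,\xi_i|^2,\qquad |Y_i|^2\le X_i-h_i(aX_i+q_i-\beta_i).$$
Here $Y_i$, $h_i\le1/a$, $q_i\ge0$ and $\beta_i\ge d$ are known at step $i$, and $\xi_i$ is conditionally standard Gaussian in dimension at most $d$. Then, with probability at least $1-e^{-x}$, for all $k\le\sigma$,
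$$X_k+\sum_{i<k}h_i\Big(\frac a2X_i+q_i-6\beta_i\Big)\le X_0+\frac{16x}{a}. \tag{4}$$

*Proof.* Put $\lambda=a/16$. The Gaussian integral gives
$$\mathbb E_i\,e^{\lambda X_{i+1}}\le(1-4\lambda h_i)^{-d/2}\exp\frac{\lambda|Y_i|^2}{1-4\lambda h_i}\le\exp\Big(\lambda\Big[X_i-h_i\Big(\frac a2X_i+q_i-6\beta_i\Big)\Big]\Big).$$
So the exponential of $\lambda$ times the left side of (4), stopped at $\sigma$, is a nonnegative supermartingale. Apply Ville's maximal inequality. ∎

We apply the lemma from every starting step, stopping when its hypothesis first fails. In each block there are only polynomially many starting steps, processes and values of $a$ to consider. With $x=CL$, all these applications hold except with probability $T^{-2}$. Hence they hold almost surely in all large blocks.

On any run with $\beta_i\le CL$, they imply
$$X_k\le X_0+CL/a,\qquad\text{and}\qquad X_k\le CL/a\ \text{ after clock }\ \frac Ca\log(2+aX_0). \tag{5}$$
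For the first bound, start (4) at the last step with $X_i\le CL/a$, or at step $0$ if there is none. For the second, (4) shows that $X$ halves within clock $C/a$ whenever it exceeds a sufficiently large multiple of $L/a$.

### A.3 One Langevin step

Assume the data are $\Lambda$-typical. Convexity and smoothness give $\delta\cdot\nabla U\ge\mathcal E(\theta)-C\Lambda$ and $|\nabla U|^2\le4T\mathcal E(\theta)$. Since $hT\le1/8$, (2) yields
$$|\delta-h\nabla U|^2\le|\delta|^2-h\big(|\delta|^2/8+\mathcal E(\theta)-C\Lambda\big). \tag{6}$$

Next, fix $F$ with $Q_F\ne0$. Suppose that the pairs of $F$ with count at least $n_+\ge C\Lambda$ already have common kernel $W_F$. Write $A=\sum_{z\in F}G_z$, $B=U-A$ and $X=|Q_F\delta|^2$. If $\sqrt X\le R$, where $R\ge1$, and $|\nabla B|\le\rho$, then
$$|Q_F(\delta-h\nabla U)|^2\le X-h\Big(\frac{\kappa n_+}{R}X-C\Lambda-\frac{CR\rho^2}{n_+}\Big). \tag{7}$$

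Indeed, $Q_F\delta\cdot\nabla A\ge A$ and $|\nabla A|^2\le4T(A+C\Lambda)$. So the left side is at most
$$X-hA+Ch\Lambda+2h\rho\sqrt X+2h^2\rho^2 .$$
Now use $A\ge\kappa n_+X/R-C\Lambda$, Young's inequality, and $h\le1/n_+$.

## Appendix B: Proof of Theorem 1(a)

### B.1 A change of measure

Take $c$ and $w^\circ$ from Assumption 2. Let $O$ be a bounded open set such that, for $\theta\in O$, the policy $c$ is uniquely optimal at $\theta$ and not optimal at $\theta+w^\circ$. Let $\mathcal W$ be a countable set containing $0$, $w^\circ$, and a dense subset of every $W_F$.

Given a sequence $\lambda_j\to\infty$, let $A_j(\theta,w)$ be the event that, at the start of some epoch of block $j$:

- at least $2^j/j$ epochs have been completed;
- at least half of them used policies that are suboptimal for $\theta+w$;
- the log-likelihood ratio of $\theta$ to $\theta+w$ is at most $\lambda_j$.

**Lemma 2.** Suppose that for almost every $\theta\in O$, $\mathbb P_\theta$-almost surely, there is $w\in\mathcal W$ for which $A_j(\theta,w)$ occurs infinitely often. Then
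$$R_{2^{j+1}}\ge\kappa\,2^je^{-\lambda_j}j^{-3}\quad\text{for infinitely many }j.$$
This holds at each parameter in a set of positive measure, and also for the Bayesian regret.

*Proof.* By countability, a single $w$ has $\mathbb P_\theta(A_j(\theta,w)\text{ infinitely often})>0$ on a set $O'\subseteq O$ of positive measure. Shrink $O'$ so that the nonzero gaps $\max_{c''}\mu_{c''}-\mu_{c'}$ are bounded below on $O'+w$.

Change measure at the first epoch start that witnesses $A_j$. This gives
$$R_{2^{j+1}}(\theta+w)\ge\kappa\,\frac{2^j}{j}\,e^{-\lambda_j}\,\mathbb P_\theta(A_j(\theta,w)).$$
By Borel–Cantelli, these probabilities have infinite sum, so they exceed $j^{-2}$ infinitely often. The same holds for their integrals over $O'$. Finally, the prior density is bounded below on $O'+w$. ∎

Fix $\theta^\star\in O$. By the strong law for the cycles of each policy, almost surely every large block contains at least $\kappa T$ epochs. It therefore has clock at least $\kappa$.

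Call an epoch an *exit* if its policy differs from $c$. Two cases satisfy the condition of Lemma 2 at once:

- If exits make up at least half of the completed epochs infinitely often, take $w=0$.
- If there are finitely many exits, take $w=w^\circ$. The likelihood ratio is then eventually constant.

**It remains to treat paths with infinitely many exits on which $c$ is eventually used in most epochs.** On such paths, $N_z\ge\kappa T$ for $z\in\mathcal Z_c$ in all large blocks.

The parameters at which another policy ties with $c$ form a null set, because average rewards are analytic in $\theta$. The chain almost surely avoids this set. So $c$ is not optimal for the parameter used at any exit.

### B.2 Passing to an exactly indistinguishable parameter

For $x\in(\mathbb Q_{\ge0}\cup\{\infty\})^{\mathcal Z}$, put $F=\{z:x_z=\infty\}$ and
$$J_x(\theta)=\inf\Big\{\sum_{z\notin F}x_zD_z(\theta\|\theta+w):\ w\in W_F,\ c\text{ is not optimal for }\theta+w\Big\}\in[0,\infty].$$

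We use one result from real geometry. A function definable by a first-order formula in the real field with exponentiation is continuous outside a Lebesgue-null set. This follows from the o-minimality of that structure (Wilkie, 1996) and cell decomposition (van den Dries, 1998, Chapter 3).

Each $e^{-J_x}$ is definable. We may therefore assume that all the countably many $J_x$ are continuous at $\theta^\star$. For $w\in W_F$, write
$$f_x(w)=\sum_{z\notin F}x_zD_z(\theta^\star\|\theta^\star+w).$$

**Lemma 3.** Suppose $c$ is not optimal for $\theta^\star+\delta_k$, that $Q_F\delta_k\to0$, and that $\limsup_k f_x(\Pi_F\delta_k)<y$. Then some $w\in\mathcal W\cap W_F$ has $f_x(w)<y$ and makes $c$ suboptimal for $\theta^\star+w$.

*Proof.* If $0<x_z<\infty$, the vectors $P_z\Pi_F\delta_k$ are bounded. Hence
$$J_x(\theta^\star+Q_F\delta_k)\le f_x(\Pi_F\delta_k)+o(1).$$
Continuity gives $J_x(\theta^\star)<y$. Both requirements on $w$ are open conditions, so $w$ can be taken in $\mathcal W$. ∎

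### B.3 Visits to low energy

Apply Lemma 1 to (6), with $X=|\delta|^2$, $q=\mathcal E$ and $\Lambda=C\ell$. Almost surely, the following hold.

**(E1)** Infinitely many steps have $\mathcal E\le C\ell$. Indeed, from some step onward the partial sums of $h_i(\mathcal E_i-C\ell_i)$ are bounded above, while $\sum h_i=\infty$.

**(E2)** Throughout all large blocks, $|\delta|^2\le CL$. By (E1) and (2), steps with $|\delta|^2\le C\ell$ recur. Apply (4) from the most recent one.

**(E3)** Every large block contains a step with $\mathcal E\le CL$. Apply (4) across the block, using (E2) and the lower bound on its clock.

### B.4 The noise available to cross a barrier

Fix $\varepsilon\in(0,1/2)$ and a rational $x$. Put $f=f_x$ and $w_i=\Pi_F\delta_i$, and take gradients of $f$ within $W_F$. The gradient and Hessian of $f$ are bounded.

**Lemma 4.** Almost surely, for all large $j$ and all runs of consecutive steps in blocks $j-2$, $j-1$ and $j$,
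$$\sum\sqrt{2h_i}\,\nabla f(w_i)\cdot\xi_i\le(1-\varepsilon)L\sum h_i|\nabla f(w_i)|^2+\gamma+4\varepsilon+o(1), \tag{8}$$
and $\sum h_i|\xi_i|^2\le C\sum h_i+o(1)$.

*Proof.* Let $M$ be the left side of (8), and put $\lambda=(1-\varepsilon)L$. From any starting step, $\exp(\lambda M-\lambda^2\sum h_i|\nabla f(w_i)|^2)$ is a martingale. Therefore
$$\mathbb P\Big(\sup\Big[M-\lambda\sum h_i|\nabla f(w_i)|^2\Big]>\frac{\gamma+\varepsilon}{1-\varepsilon}\Big)\le T^{-\gamma-\varepsilon}.$$
The threshold here is at most $\gamma+4\varepsilon$.

Use starting steps spaced $L^{-2}$ apart in clock. The budget allows only $T^{\gamma+o(1)}$ of them, so the failure probabilities are summable in $j$.

Between neighboring starts, the compensator is $O(1/L)$. The oscillation of $M$ is $O(L^{-1/2})$, except with probability $T^{-10}$. This proves (8) for all starts.

For the last claim, a chi-squared tail bound and a union bound give $\sum(|\xi_i|^2-2d)\le CL$ on all runs. The step sizes involved are all of order $1/T$. ∎

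### B.5 Completing the proof

For each step in (E1), take the first exit whose parameter is selected after that step. This gives infinitely many exits. Between the step and the selection of the exit parameter, counts outside $\mathcal Z_c$ do not change.

Pass to a subsequence along which the counts at the exit satisfy $N_z/L\to\bar x_z\in[0,\infty]$. Put $F=\{z:\bar x_z=\infty\}$, which contains $\mathcal Z_c$. Choose a rational $x$ close to $\bar x$, with the same zero and infinite coordinates, and with $\bar x\le(1+\varepsilon)x$. Put $f=f_x$.

For an exit in block $j$, consider a run that ends at the exit parameter and starts as follows.

- If its (E1) step lies in block $j-2$ or later, start there. By (2), $Q_F\delta=o(1)$ and $f(w)=o(1)$ at the start.
- Otherwise, start at the (E3) step of block $j-2$. By (2), $Q_F\delta=o(1)$ and $f(w)=O(1)$ at the start. This run contains block $j-1$, so its clock is at least $\kappa$.

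*The directions detected by $F$.* Let $n_+$ be the least count in $F$ at the start, so that $n_+/L\to\infty$. By (E2), $|\nabla B|=O(L)$ on the run. Apply (7) with $R=1$, and then (5). We obtain $Q_F\delta=o(1)$ throughout the run.

*The remaining directions.* It follows that
$$\big|\Pi_F\nabla U(\theta_i)-L\nabla f(w_i)\big|\le\zeta L,\qquad \zeta=C\max_{z\notin F}|x_z-\bar x_z|+o(1).$$
Here we used $|\theta_i|=O(\sqrt L)$, and $|b_z|=o(L)$ for $z\notin F$. Taylor's formula and Lemma 4 give, on every sub-run,
$$f(w_{\rm end})-f(w_{\rm start})\le\sum h_i\big(-\varepsilon L|\nabla f(w_i)|^2+\zeta L|\nabla f(w_i)|+C\big)+\gamma+4\varepsilon+o(1). \tag{9}$$

The function $f$ depends only on the projection $w'$ of $w$ onto a subspace on which $f\ge\kappa\,\omega(|w'|)$. Convexity gives $f\le|\nabla f|\,|w'|$. So $|\nabla f|\ge\kappa_\varepsilon>0$ wherever $f\ge\varepsilon$, uniformly for $x$ near $\bar x$.

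Take $x$ so close to $\bar x$ that eventually $\zeta\le\varepsilon\kappa_\varepsilon/2$. The bracket in (9) is then at most $-\varepsilon\kappa_\varepsilon^2L/4$ wherever $f\ge\varepsilon$. Thus a run of either kind contains a step with $f<\varepsilon$. Applying (9) from the last such step gives
$$f(w_{\rm end})\le\gamma+5\varepsilon+o(1).$$

Lemma 3 now supplies $w\in\mathcal W\cap W_F$ with $f(w)<\gamma+6\varepsilon$ and with $c$ suboptimal for $\theta^\star+w$. At the start of the selected exits, the log-likelihood ratio is eventually
$$\sum_{z\notin F}G_z(\theta^\star+w)\le\big((1+\varepsilon)f(w)+o(1)\big)L\le(\gamma+10\varepsilon)L .$$
Lemma 2 applies with $\lambda_j=(\gamma+10\varepsilon)L$. Since $\varepsilon$ is arbitrary, Theorem 1(a) follows. ∎

## Appendix C: Proof of Theorem 2

Sections B.1 and B.2 apply unchanged. We verify the condition of Lemma 2 with $\lambda_j=\sqrt L$.

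**Lemma 5.** For every $v\in\mathbb R^d$, a Metropolis step from $\theta$ to $\theta_+$ satisfies
$$\mathbb E|\theta_+-v|^2-|\theta-v|^2\le h\big(C+2\mathcal E(v)-\kappa\sqrt{\mathcal E(\theta)}\big).$$

*Proof.* Let $\alpha(\theta')$ be the acceptance probability, and let $\chi$ be the indicator of $U(\theta')>U(\theta)$. The left side is at most $2\sqrt h\,\mathbb E[\alpha\,\xi\cdot(\theta'-v)]$. By Gaussian integration by parts, this equals
$$2h\,\mathbb E\big[d\alpha-\alpha\chi\,(\theta'-v)\cdot\nabla U(\theta')\big].$$
By convexity, it is at most $2h\big(d+\mathcal E(v)-\mathcal E(\theta)\,\mathbb E[\alpha\chi]\big)$.

We have $\sqrt h\,|\nabla U(\theta)|\le C\sqrt{\mathcal E(\theta)}$. Suppose $|\xi|\le C$ and the component of $\xi$ along $\nabla U(\theta)$ lies between $0$ and $1/(1+\sqrt{\mathcal E(\theta)})$. Then $0<U(\theta')-U(\theta)\le C$. Hence $\mathbb E[\alpha\chi]\ge\kappa/(1+\sqrt{\mathcal E(\theta)})$, which proves the lemma. ∎

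Put $r_v=\sqrt{1+|\theta-v|^2}$. By concavity, its drift in one step is at most
$$\frac{h}{2r_v}\big(C+2\mathcal E(v)-\kappa\sqrt{\mathcal E(\theta)}\big). \tag{10}$$
Its increments are bounded by $\sqrt h\,|\xi|$. So its martingale part $M$ has sub-Gaussian increments with variance proxy $Ch$.

From any stopping step, with $v$ known at that step, each of the following has probability at most $2e^{-\kappa'\ell^2}$:

- $M$ ever exceeds $\ell^2$ plus a fixed positive multiple of the elapsed clock;
- $M$ oscillates by more than $\ell\sqrt s$ within clock $3s$, for a given $s\le1$.

The total clock through block $j$ is $j^{O(1)}$, and we use only $j^{O(1)}$ starting steps for each $j$. So almost surely none of these events occurs for large $j$.

**Step 1: the chain stays nearly bounded.** Take $v=\theta^\star$ and $\Lambda=C\ell$. By (2), the drift (10) is at most $-\kappa h$ when $r_v\ge C\ell$. Use starts one unit of clock apart. The two martingale bounds force returns to $\{r_v\le C\ell\}$ and limit every excursion from it. Thus $|\delta|\le C\ell^2$ in all large blocks.

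**Step 2: low energy recurs quickly.** Divide the clock into intervals of length $s\le1$, with $1/s$ bounded by a power of $\ell$. Each interval contains a step with
$$\sqrt{\mathcal E}\le C\ell^4/s .$$
Otherwise (10) would reduce $r_{\theta^\star}$ by more than its initial value plus the oscillation of $M$. In particular, each large block has a first step with $\mathcal E\le\ell^9$. Call this step *marked*.

**Step 3: the first exit after a marked step.** At this exit, choose $n$ and $F$ by (3), with $n_0=\ell^{10}$. Then $F\supseteq\mathcal Z_c$. Put $s=n^{-2}$.

If the marked step lies within clock $3s$ of the exit, start there. Otherwise, start at the first step with $\mathcal E\le n^5$ in the last complete interval of length $s$ before the exit. Such a step exists by Step 2. Over all choices of $n$, $F$ and the interval, these starts form a family of $j^{O(1)}$ stopping steps.

Counts outside $\mathcal Z_c$ do not change between this start and the exit. By (2) and (3), $Q_F\delta=o(1)$ at the start. Take $v=\theta^\star+\Pi_F\delta$ at that step.

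Every $G_z$ with $z\in F$ vanishes at $v$, so $\mathcal E(v)\le Cn\ell^2$ until the exit. By (10), the exit parameter satisfies
$$r_v\le1+o(1)+Cn\ell^2s+\ell\sqrt s=1+o(1).$$
Hence $Q_F\delta=o(1)$ at the exit.

Some $F$ occurs at infinitely many such exits. Apply Lemma 3 with $x=\infty$ on $F$ and $x=0$ elsewhere. It gives $w\in\mathcal W\cap W_F$ with $c$ suboptimal for $\theta^\star+w$. At these exits, the log-likelihood ratio is at most $Cn|w|\le\sqrt L$ for large $j$. Lemma 2 completes the proof. ∎

## Appendix D: Proofs of Theorems 1(b) and 3

We bound the expected number of suboptimal epochs in a large block $j$. Put $H=I$ and $m=m_j$ for Langevin, and $H=V$ and $m=1$ for preconditioned Langevin. In the former case, set $K=20^{d+3}$.

Use (3) with $n_0=L^{10}$, and put $\bar n=\lceil L^{K+10}\rceil$. For both samplers, $\bar n\ge n_{d+1}$ and $h\le n_{d+1}^{-5}$.

The *configuration* at the start of an epoch is the vector $(\min\{N_z,\bar n+1\})_z$. It determines $n$ and $F$. There are at most $L^C$ configurations. Counts never decrease, so each configuration occupies a single *stretch* of consecutive epochs of the block.

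Divide each stretch into *windows* of
$$\Delta=\big\lceil n_{d+1}^2/(mh)\big\rceil$$
epochs. A complete window has clock at least $n_{d+1}^2$.

Declare *failure* at the first violation of any of the following:

- the data are $CL$-typical;
- epochs have length at most $L^2$;
- the initial parameter and all noise vectors have squared norm at most $CL$;
- the applications of Lemma 1 hold;
- the diffusion bounds (13) below hold.

Failure has probability $O(T^{-2})$, so it contributes $O(1)$ expected epochs. We count only epochs before failure.

### D.1 The heavily observed directions

**Lemma 6.** After the first window of a stretch,
$$|\delta|\le CL^{3/2},\qquad |Q_F\delta|\le n^{-9}, \tag{11}$$
and the projection in the preconditioned sampler is inactive.

*Proof.* For Langevin, likelihood gradients are at most $4T$ and there are polynomially many steps, so $|\delta|\le T^C$. By (5) and (6), $|\delta|^2\le CL$ after clock $CL$. Now use (7) with $n_+=n^{20}$, $R=L$ and $\rho=Cn$. By (5), $|Q_F\delta|^2\le CL^2/n^{20}$ before the window ends.

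For the preconditioned sampler, the projection ensures $|\delta|\le CL^2$. So (2) gives $\mathcal E\ge\kappa|\delta|_V^2/L^2-CL$. Pairs with $N_z\le CL$ are absorbed by the term $|\delta|^2/4$.

Since $\nabla^2U\preceq V$, we also have $|\nabla U|^2_{V^{-1}}\le2\mathcal E$. Therefore
$$|\delta-hV^{-1}\nabla U|_V^2\le(1-\kappa h/L^2)\,|\delta|_V^2+ChL .$$
Projection does not increase the $V$-distance to $\theta^\star$.

Within a stretch, only counts above $\bar n$ change. So between consecutive steps, $V$ grows by a factor of at most $1+L^2/\bar n=1+o(h/L^2)$.

Let $X$ be the squared norm of $\delta$ in the metric of the preceding step. Lemma 1 applies with $a=\kappa/L^2$ and $\beta=CL$. By (5), $X\le CL^3$ after clock $CL^3$. Together with (3), this gives (11). It also keeps each subsequent unprojected point inside the ball. ∎

### D.2 When an optimal policy is heavily observed

Suppose $\mathcal Z_{c^\star}\subseteq F$ for some policy $c^\star$ that is optimal at $\theta^\star$. By (11), every policy whose pairs lie in $F$ has sampled average reward within $o(1)$ of its true value.

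After the first window, any suboptimal policy selected must therefore contain a pair outside $F$. It plays that pair with probability at least $\kappa$, which ends the stretch. The stretch thus has at most $\Delta+C$ suboptimal epochs in expectation.

### D.3 When no optimal policy is heavily observed

Now suppose every optimal policy contains a pair outside $F$. If $W_F=\{0\}$, then (11) makes every epoch after the first window optimal. Assume otherwise.

On $W_F$, define
$$\bar B(w)=\frac{|\theta^\star+w|^2}{2}+\sum_{z\notin F}G_z(\theta^\star+w),\qquad \nu\propto e^{-\bar B},\qquad p=\nu(|w|\le1/n).$$
These objects are constant during the stretch, and $I\preceq\nabla^2\bar B\preceq CnI$.

**Lemma 7.** Given the past, each window after the first ends the stretch or produces failure with probability at least $\kappa p$.

*Proof.* Write $\Pi=\Pi_F$. The matrix $\Pi H$ is constant during the stretch, because $\Pi P_z=0$ for $z\in F$. Its norm is at most $Cn$.

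Let $M=\Pi H\Pi$, viewed as an operator on $W_F$, so that $I\preceq M\preceq CnI$. Put $w=M^{-1}\Pi H\delta$. By (11), $|w-\delta|\le Cn^{-8}$. For both samplers, the update becomes
$$w_{i+1}=w_i-hM^{-1}\big(\nabla\bar B(w_i)+r_i\big)+\sqrt{2h}\,M^{-1/2}\xi_i',\qquad |r_i|\le Cn^{-7}. \tag{12}$$
Here $\xi_i'=M^{-1/2}\Pi H^{1/2}\xi_i$ is conditionally standard Gaussian on $W_F$. These vectors are thus IID and independent of the history before the window. If the stretch ends early, extend them with independent copies.

Interpolate these noises by a Brownian motion $Z$, and run
$$d\tilde w=-M^{-1}\nabla\bar B(\tilde w)\,ds+\sqrt2\,M^{-1/2}\,dZ$$
from an independent draw of $\nu$. This diffusion is stationary. A window has a deterministic number of steps, so the final value of $\tilde w$ has norm at most $1/n$ with conditional probability exactly $p$.

The law $\nu$ is $1$-strongly log-concave, and its mode has norm at most $Cn$. Gaussian tail bounds for $\nu$ and for Brownian increments show that, except with probability $T^{-10}$,
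$$|\tilde w|\le Cn\ \text{ throughout},\qquad \text{and $\tilde w$ oscillates by at most }C\sqrt{hL}\text{ in each step}. \tag{13}$$
Hence the diffusion, observed at step times, also satisfies (12), with errors of size at most $Cn\sqrt{hL}$.

The map $w\mapsto w-hM^{-1}\nabla\bar B(w)$ contracts the $M$-norm by a factor $1-\kappa h/n$. The window has clock at least $n^2$, so at its end
$$|w-\tilde w|\le Cn^2e^{-\kappa n}+Cn\big(n^{-7}+n\sqrt{hL}\big)=o(1).$$

Suppose the final $|\tilde w|$ is at most $1/n$, and that neither the end of the stretch nor failure has occurred. Then the last parameter selected in the window is $\theta^\star+o(1)$. Its policy is optimal for $\theta^\star$, so it contains a pair outside $F$. That pair is played with probability at least $\kappa$. ∎

The conditional expected length of the stretch is therefore at most $C\Delta/p$. Since $\bar B\le C$ on the ball of radius $1/n$,
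$$\frac1p\le Cn^d\int_{W_F}e^{-|\theta^\star+w|^2/2}\prod_{z\notin F}e^{-G_z(\theta^\star+w)}\,dw .$$

For a fixed configuration, the counts outside $F$ are fixed. The product is defined by the pre-generated outcomes, whether or not that configuration is reached. It is a likelihood ratio and has expectation one. Hence $\mathbb E[1/p]\le Cn^d$.

### D.4 Summing over configurations

Summing over the at most $L^C$ configurations, block $j$ has at most $L^C\Delta$ suboptimal epochs in expectation. Each has bounded conditional expected length.

For Langevin, $\Delta\le L^C(1+2^j/m_j)$. For preconditioned Langevin, $\Delta\le L^C$. Summing over the logarithmically many blocks before the horizon proves Theorems 1(b) and 3. ∎
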